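\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Private Retroactive Convex Optimization:\\ Tight Rates from Polylogarithmic to Linear Dimension}
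\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a model can be trained if every deletion must be honored exactly and the whole sequence of released models must be differentially private. The losses are convex and $1$-Lipschitz on the unit ball of $\R^d$. An initial dataset undergoes $T$ obliviously chosen insertions and deletions, one per round, and never holds more than $n$ points. For constant $\eps$, inverse polynomial $\delta\le1/n$, $T\ge\mathrm{polylog}(nT)$ and $\mathrm{polylog}(nT)\le d\le n$, we prove that the optimal total excess loss of a private retroactive algorithm is
\[
\widetilde\Theta\Big(\min\big\{n,\ \sqrt d\,T^{1/3},\ (ndT)^{1/4}\big\}\Big).
\]
Privacy alone allows $\widetilde O((dT)^{1/3}+\sqrt d)$, so retroactivity costs a factor of up to $d^{1/6}$. The upper bound is exactly retroactive. The lower bound holds even if each model, taken separately, need only be within a small constant total variation distance of retraining. For $d>n$ our bounds do not match, but they show that $\widetilde O(\sqrt d)$ points suffice for constant average excess loss over $O(n)$ updates. Our algorithms are information theoretic, and we do not bound their running time.
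\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on personal data faces two demands. When a record is withdrawn, later models should be distributed as if it had never been collected \cite{CY15}. In addition, an observer who compares successive models should learn little about any one record. The first demand does not imply the second \cite{CKNS26}. Kaplan, Kohen, Mansour, Nissim, and Stemmer \cite{KKMNS26} therefore introduced \emph{private retroactive algorithms}, which are both retroactive \cite{DIL07} and differentially private under continual observation \cite{DMNS06,DNPR10}.

They asked whether retroactivity costs any accuracy beyond the cost of privacy, and gave constructions with no asymptotic overhead for linear statistics, clustering, and histograms. Cohen et al.~\cite{CDKKKNS26} then designed a scalar function for which it does cost accuracy. This leaves open the task on which much of the theory of unlearning was developed, convex empirical risk minimization \cite{GGHV20,NRS21,SAKS21,UMRRA21}.

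For this task the two requirements conflict directly. A private algorithm can save its budget by serving a stale model and retraining occasionally. Over $T$ updates in dimension $d$, this gives total excess loss about $(dT)^{1/3}$ \cite{KNJ17}. But a stale model depends on deleted records. Retraining after every update removes the dependence, and raises the error to about $\sqrt{dT}$.

\begin{question}\label{q:main}
What is the smallest excess loss of a private retroactive algorithm for convex Lipschitz losses? Does it help to settle for approximate unlearning?
\end{question}

\subsection{Our contributions}

We answer Question~\ref{q:main}, up to logarithmic factors, in all dimensions from polylogarithmic to linear in the size of the data. In this overview $\eps\le1$ is a constant, $\delta\le1/n$ is inverse polynomial, and $n$ bounds the number of surviving points. An initial batch is followed by $T$ rounds of at most one update each, fixed in advance. The error is the expected excess of the \emph{sum} of the losses, so error $O(n)$ is trivial.

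\paragraph{Exact unlearning by transport and diffusion.} Our algorithm maintains a sample from a distribution determined by the current data. After an update it moves the sample along a vector field that carries the old distribution exactly onto the new one. The field depends on the remaining records, so the motion alone could expose them. We mask it with a slow diffusion that preserves the distribution. For this to work, one record must have very little effect on the motion caused by \emph{another}. We obtain this second order stability by averaging proximal steps over Gaussian perturbations and random subsamples.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:i-upper}
For $d\le n$ there is a private and exactly retroactive algorithm, not necessarily efficient, with error $\widetilde O(\min\{\sqrt d\,T^{1/3},(ndT)^{1/4}\})$.
\end{theorem}

\paragraph{A matching lower bound.} We pack many small problems into one convex objective and spend all the updates on one of them. Privacy forces the algorithm to fail on that problem. An algorithm that remembers the history can confine its failure there. We arrange the updates so that the surviving data, time stamps included, reveal almost nothing about which problem was chosen. An algorithm that forgets must then fail on a constant fraction of the problems.

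\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:i-lower}
Let $n,d,T\ge\mathrm{polylog}(nT)$. Consider a private algorithm in which the distribution of each single answer is determined by the round and the surviving stamped data, up to total variation distance $1/20$. Its error is $\widetilde\Omega(\min\{n,\sqrt d\,T^{1/3},(ndT)^{1/4}\})$.
\end{theorem}

In the range covered by both theorems, this weak form of unlearning is therefore as expensive as exact retroactivity of the entire output sequence.

\paragraph{Higher dimensions.} For $d>n$ we do not determine the rate. A second, simpler algorithm shows that constant accuracy still needs only about $\sqrt d$ points, as in one shot private optimization \cite{BST14}.

\begin{theorem}[Informal version of Theorem~\ref{thm:high}]
For every $d$ there is a private and exactly retroactive algorithm, not necessarily efficient, with error $\widetilde O(\sqrt{nE_0})$, where $E_0=(dT)^{1/3}+\sqrt d$.
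\end{theorem}

The table gives the error divided by $n$, for $T=n$ and without logarithmic factors.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l l l}
dimension & private & private and retroactive & ratio\\ \hline
$\mathrm{polylog}(n)\le d\le n^{2/3}$ & $d^{1/3}/n^{2/3}$ & $d^{1/2}/n^{2/3}$ & $d^{1/6}$\\
$n^{2/3}\le d\le n$ & $d^{1/3}/n^{2/3}$ & $d^{1/4}/n^{1/2}$ & $(n^2/d)^{1/12}$\\
$n<d\le n^2$ & $d^{1/3}/n^{2/3}$ & between $d^{1/4}/n^{1/2}$ and $d^{1/6}/n^{1/3}$ & open
\end{tabular}
\end{center}

\subsection{Related work}

The closest negative result is that of Cohen et al.~\cite{CDKKKNS26}, which builds on \cite{DNV12}. Their function has polylogarithmic error under privacy alone, and error $\Omega(T^{1/18})$ once the joint distribution of the answers must be approximately retroactive. Our separation is between two polynomial rates. It is tight, concerns a standard learning task, and constrains only single answers. A polynomial separation with the last property is impossible for scalar functions, by the compiler of \cite[Section~5.1]{KKMNS26}. Our proof starts from the amnesia lemma of \cite{KKMNS26}, which was used there to exclude instance adaptive bounds. It also uses fingerprinting \cite{BUV14,DSSUV15,SU17} and the embedding of many queries into one stream \cite{JRSS23}. The pointer structure that hides the target is reminiscent of recursive position maps in oblivious RAM \cite{SCSL11}.

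Exact unlearning has been obtained by sharding \cite{Bourtoule21} and by coupling \cite{UMRRA21}, with the aim of saving computation. Noisy gradient and Langevin methods give approximate unlearning \cite{NRS21,CS23,CWCL24}. The expressions $\sqrt d\,T^{1/3}$ and $d^{1/4}\sqrt T$ occur in regret bounds for private online convex optimization, a different problem that has no deletions \cite{AKST23,AKLT24,KMSTTX21}. In particular, the lazy samplers of \cite{AKST23,AKLT24} privately track a changing Gibbs distribution, approximately, and anticipate the first branch of our upper bound.

Our construction uses iterative localization \cite{FKT20}, the stability of regularized minimization \cite{BE02}, and bagging \cite{Breiman96}. Adding a transport field to Langevin dynamics, so that they follow a moving equilibrium, is an idea from statistical physics \cite{VJ08}. What we add is a family of distributions whose transport field is stable enough to be hidden at the optimal cost.

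\section{The model and the task}\label{sec:model}

We use the model of \cite{KKMNS26}, with one update per round after an initial batch. Let $\Ball$ be the Euclidean unit ball of $\R^d$, let $\Pi$ be the projection onto it, and let $n\ge2$ and $T\ge1$. A \emph{point} is a convex $1$-Lipschitz function $f:\Ball\to\R$. An input sequence $S$ has rounds $0,1,\dots,T$. Round $0$ adds a multiset of points. Each later round is empty, adds one point, or requests one deletion. A point is stamped with the round of its addition. A deletion names a stamped point and removes one copy of it, if there is one.

We write $\Data_t(S)$ for the multiset of stamped points surviving after round $t$, and $D_t$ for the same multiset without stamps. We require $|D_t|\le n$ throughout. After round $t$ the algorithm releases $a_t\in\Ball$. Let
\[
L_D(w)=\sum_{f\in D}f(w),\qquad \exc(w,D)=L_D(w)-\min_{u\in\Ball}L_D(u).
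\]
The algorithm has \emph{error} $E$ if $\E[\exc(a_t,D_t)]\le E$ for every $S$ and $t$. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$, and tildes hide factors polylogarithmic in $nT/\delta$.

\subsection{Privacy}

\begin{definition}[Privacy \cite{DMNS06,DNPR10}]
Two sequences are \emph{neighboring} if one results from the other by omitting a single update. An algorithm $\A$ is \emph{$(\eps,\delta)$-private} if $\Pr[\A(S)\in O]\le e^\eps\Pr[\A(S')\in O]+\delta$ for all neighboring $S,S'$ and all events $O$ concerning $(a_0,\dots,a_T)$.
\end{definition}

As observed in \cite{KKMNS26}, neighboring sequences differ on a \emph{window}. This is an interval of rounds during which one fixed sequence of the two holds an extra copy of one fixed point. Outside the window the data agree. Indeed, the omitted update changes a single multiplicity by at most one, and multiplicities that become equal again stay equal.

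\subsection{Retroactivity}

\begin{definition}[Retroactivity \cite{KKMNS26}]
Sequences $S,S'$ \emph{unite at $i$} if $\Data_t(S)=\Data_t(S')$ for all $t\ge i$. An algorithm is \emph{retroactive} if, for every such pair, $(a_i,\dots,a_T)$ has the same distribution under $S$ and $S'$. It is \emph{$\eta$-marginally retroactive} if, for every such pair and every $t\ge i$, the two distributions of $a_t$ are within total variation distance $\eta$.
\end{definition}

The $(\alpha,\beta)$-marginal approximate retroactivity of \cite{KKMNS26} implies the latter notion with $\eta=\alpha+\beta$.

\section{A proximal map with second order stability}\label{sec:prox}

Both algorithms are built from the following map.

\paragraph{The construction.} Fix $\lambda>0$, $\sigma\ge0$ and $p\in(0,1]$. For a multiset $R$ of points and $y\in\R^d$, let
\[
P_R(y)=\operatorname*{argmin}_{w\in\Ball}\Big\{\frac1pL_R(w)+\frac\lambda2\|w-y\|^2\Big\}.
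\]
For a dataset $D$ and a center $c\in\R^d$, define
\[
G_D(c)=\E\big[P_R(c+\sigma Z)\big],
\]
where $Z\sim\mathcal N(0,I_d)$ and $R$ contains each element of $D$ independently with probability $p$. This is a deterministic map into $\Ball$. For $\sigma>0$ it is smooth, with bounded derivatives of every order. We write $\nabla$ for the Jacobian in $c$, and $\partial_fG_D=G_{D+f}-G_D$ for the effect of adding $f$.

The map $P_R$ is a proximal map, so it is $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:stab}
\|P_{R+f}(y)-P_R(y)\|\le\frac1{p\lambda}.
\end{equation}
To see this, let $w=P_R(y)$ and $w'=P_{R+f}(y)$. Adding the strong convexity inequalities at the two minimizers gives $\lambda\|w-w'\|^2\le(f(w)-f(w'))/p\le\|w-w'\|/p$.

\begin{lemma}[Accuracy]\label{lem:acc}
For every $u\in\Ball$,
\[
L_D(G_D(c))-L_D(u)\le\frac\lambda2\big(\|u-c\|^2+d\sigma^2\big)+\frac{(1-p)|D|}{p\lambda}.
\]
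\end{lemma}

\begin{proof}
Fix $y$ and let $w=P_R(y)$. By optimality, $\frac1pL_R(w)\le\frac1pL_R(u)+\frac\lambda2\|u-y\|^2$. Taking expectations over $R$, and treating copies as distinct elements,
\[
\sum_{f\in D}\E[f(w)\mid f\in R]\le L_D(u)+\frac\lambda2\|u-y\|^2.
\]
By \eqref{eq:stab},
\[
\E[f(w)]-\E[f(w)\mid f\in R]=(1-p)\big(\E[f(w)\mid f\notin R]-\E[f(w)\mid f\in R]\big)\le\frac{1-p}{p\lambda}.
\]
Sum over $f$, average over $y=c+\sigma Z$, and apply Jensen's inequality to $L_D$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For all $D,f,g$, at every center,
\[
\|\partial_fG_D\|\le\frac1\lambda,\qquad \|\partial_f\partial_gG_D\|\le\frac{2p}\lambda .
\]
If $\sigma>0$, then also
\[
\|\nabla G_D\|_{\op}\le1,\qquad \|\nabla\partial_fG_D\|_{\op}\le2p,\qquad
\|\nabla\partial_fG_D\|_F\le\frac1{\lambda\sigma},\qquad \|\partial_f\partial_gG_D\|\le\frac2{\lambda^2\sigma}.
\]
\end{lemma}

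\begin{proof}
With $R$ sampled from $D$ and all maps evaluated at $c+\sigma Z$,
\[
\partial_fG_D=p\,\E[P_{R+f}-P_R],\qquad
\partial_f\partial_gG_D=p^2\,\E[P_{R+f+g}-P_{R+f}-P_{R+g}+P_R].
\]
The first four bounds follow from \eqref{eq:stab} and the Lipschitz property.

For bounded $\psi$, scalar or vector valued, we have $\nabla\E[\psi(c+\sigma Z)]=\sigma^{-1}\E[\psi(c+\sigma Z)Z^\top]$. The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\nabla\E[\psi(c+\sigma Z)]\|_F\le\sigma^{-1}\sup\|\psi\|.
\end{equation}
Together with \eqref{eq:stab}, this proves the fifth bound.

For the last one, let $e_R(y)$ be the minimum value in the definition of $P_R(y)$. This is a Moreau envelope, so $\nabla e_R(y)=\lambda(y-P_R(y))$. Evaluating each objective at the minimizer of the other gives
\[
g(P_{R+g})/p\le e_{R+g}-e_R\le g(P_R)/p.
\]
Hence $\psi_R=e_{R+f+g}-e_{R+f}-e_{R+g}+e_R$ satisfies
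\[
g(P_{R+f+g})-g(P_R)\le p\,\psi_R\le g(P_{R+f})-g(P_{R+g}),
\]
and $|\psi_R|\le2/(p^2\lambda)$ by \eqref{eq:stab}. Since $\partial_f\partial_gG_D=-(p^2/\lambda)\nabla\E[\psi_R(c+\sigma Z)]$, the claim follows from \eqref{eq:bessel}.
\end{proof}

\section{Exact retroactivity by transport and diffusion}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an $(\eps,\delta)$-private retroactive algorithm with error
\[
\widetilde O\bigg(\min\Big\{\sqrt d\Big(\frac T{\eps^2}\Big)^{1/3},\ \Big(\frac{ndT}{\eps^2}\Big)^{1/4}\Big\}+\frac{\sqrt d\,T^{1/4}}{\eps}\bigg).
\]
\end{theorem}

We need two standard facts about diffusions. Call a drift $\phi_s(x)$, $s\in[0,T]$, \emph{regular} if it is measurable and, uniformly in $s$, locally Lipschitz and of at most linear growth in $x$. For a regular drift and $\tau>0$, the equation $dX_s=\phi_s(X_s)\,ds+\sqrt{2\tau}\,dB_s$, driven by a Brownian motion $B$, has a unique solution from every starting point.

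\begin{fact}\label{fact:sde}
Let $\phi,\phi'$ be regular drifts.
\begin{enumerate}
\item \emph{(Superposition principle \cite{Trevisan16}, with uniqueness.)} Suppose a weakly continuous family of probability densities satisfies $\partial_s\mu_s=-\mathrm{div}(\mu_s\phi_s)+\tau\Delta\mu_s$ and $\int_0^T\E_{\mu_s}\|\phi_s\|\,ds<\infty$. If $X_0\sim\mu_0$, then $X_s\sim\mu_s$ for all $s$.
\item \emph{(Girsanov's theorem \cite[Section~3.5]{KS91}.)} From a common starting point, the path distributions for $\phi$ and $\phi'$ are equivalent. Under the first, their log likelihood ratio is $N+V/2$, where $N$ is the final value of a continuous local martingale that starts at zero and has quadratic variation $V=\frac1{2\tau}\int_0^T\|\phi_s(X_s)-\phi'_s(X_s)\|^2ds$.
\end{enumerate}
\end{fact}

\paragraph{The parameters.} Let $k=\lceil\log_2n\rceil$ and $\eps_0=\eps/(20\sqrt k\ln(3/\delta))$. Set
\[
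\lambda=\min\Big\{\sqrt d\Big(\frac T{\eps_0^2}\Big)^{1/3},\Big(\frac{ndT}{\eps_0^2}\Big)^{1/4}\Big\}+\frac{\sqrt d\,T^{1/4}}{\eps_0},
\qquad \theta=\min\Big\{\frac{\sqrt d}\lambda,\frac n{\lambda^2}\Big\},
\]
and let $\bar\theta=\theta+T^{-1/2}$ and $\tau=\bar\theta/d$. These choices ensure that
\begin{equation}\label{eq:param}
dT\bar\theta/\lambda^2\le2\eps_0^2.
\end{equation}
For $i\in[k]$, let $G^i_D$ be the map of Section~\ref{sec:prox} with parameters
\[
\lambda_i=4^i\lambda,\qquad \sigma_i=2^{-i}/\sqrt d,\qquad p_i=\min\{1,2^{-i}n/\lambda^2\}.
\]
Note that $\lambda_i\sigma_i^2=\lambda/d$. With $\theta_i=2^{1-i}\theta$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:second}
\|\nabla\partial_fG^i_D\|_{\op}\le\theta_i,\qquad \|\partial_f\partial_gG^i_D\|\le\theta_i/\lambda_i .
\end{equation}

\paragraph{Training from scratch.} Let $\mu_D$ be the distribution of $c=(c_1,\dots,c_k)\in(\R^d)^k$ generated by
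\begin{equation}\label{eq:cascade}
c_0=0,\qquad c_i=G^i_D(c_{i-1})+\sigma_i\xi_i,
\end{equation}
with independent $\xi_i\sim\mathcal N(0,I_d)$. The model associated with $c$ is $\Pi(c_k)$.

\paragraph{The construction.} Round $t\ge1$ occupies the time interval $[t-1,t]$. For $s$ in this interval, let
\[
G^i_s=(t-s)G^i_{D_{t-1}}+(s-t+1)G^i_{D_t},\qquad \dot G^i_s=G^i_{D_t}-G^i_{D_{t-1}}.
\]
Let $\mu_s$ be given by \eqref{eq:cascade} with the maps $G^i_s$. Its density is proportional to $e^{-U_s}$, where
\[
U_s(c)=\sum_{i=1}^k\frac{\|c_i-G^i_s(c_{i-1})\|^2}{2\sigma_i^2},
\]
and the normalizing constant depends on neither $s$ nor the data. Define the \emph{transport field} $v_s=(v^1_s,\dots,v^k_s)$ by
\begin{equation}\label{eq:v}
v_s^0=0,\qquad v^i_s(c)=\dot G^i_s(c_{i-1})+\nabla G^i_s(c_{i-1})\,v^{i-1}_s(c).
\end{equation}
In round $0$ the algorithm draws $X_0\sim\mu_{D_0}$. In round $t\ge1$ it runs
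\begin{equation}\label{eq:sde}
dX_s=\big(v_s-\tau\nabla U_s\big)(X_s)\,ds+\sqrt{2\tau}\,dB_s
\end{equation}
over $[t-1,t]$. In every round it releases the model associated with $X_t$. The drift is regular, since the maps $G^i_s$ and their derivatives are bounded.

\begin{lemma}\label{lem:track}
For every input sequence and every $s\in[0,T]$, we have $X_s\sim\mu_s$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, the operator $\partial_s+\langle v_s,\nabla\rangle$ annihilates each residual $c_i-G^i_s(c_{i-1})$, and hence annihilates $U_s$. Also $\mathrm{div}\,v_s=0$, because $v^i_s$ depends only on $c_1,\dots,c_{i-1}$. Therefore $\partial_s\mu_s=-\mathrm{div}(\mu_sv_s)$. Since $\nabla\mu_s=-\mu_s\nabla U_s$, we also have $\mathrm{div}(\mu_s\nabla U_s)+\Delta\mu_s=0$. These identities give the equation in Fact~\ref{fact:sde}(1). Its integrability condition holds because $\mu_s$ has Gaussian tails.
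\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Retroactivity.} The states $X_i,X_{i+1},\dots,X_T$ form a Markov chain. It starts from $\mu_{D_i}$ by Lemma~\ref{lem:track}, and its transition in round $t$ depends only on $D_{t-1}$ and $D_t$. So the distribution of $(a_i,\dots,a_T)$ is determined by $D_i,\dots,D_T$.

\emph{Utility.} By Lemma~\ref{lem:track} it suffices to analyze \eqref{eq:cascade}. Let $u_0$ minimize $L_D$, and let $u_i=G^i_D(c_{i-1})$. Then $\E\|u_i-c_i\|^2\le4^{-i}$ for $0\le i\le k$. In phase $i$, the last term of Lemma~\ref{lem:acc} vanishes if $p_i=1$, and is at most $2^{-i}\lambda$ otherwise. Thus
\[
\E[L_D(u_i)-L_D(u_{i-1})]\le\frac{4^i\lambda}2\big(4^{1-i}+4^{-i}\big)+2^{-i}\lambda\le3\lambda .
\]
Finally, $\E[L_D(\Pi(c_k))-L_D(u_k)]\le n2^{-k}\le1$. The error is at most $3k\lambda+1$.

\emph{Privacy.} We show that the entire path $(X_s)$ is private. Fix neighboring $S,S'$, in either order. Primes denote objects defined from $S'$, and probabilities refer to the execution on $S$. Let $\Gamma^i_s=G'^i_s-G^i_s$. This is a convex combination of maps of the form $0$ or $\pm\partial_fG^i_D$, so
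\begin{equation}\label{eq:gamma}
\|\Gamma^i_s\|\le\frac1{\lambda_i},\qquad\|\nabla\Gamma^i_s\|_F\le\frac1{\lambda_i\sigma_i},\qquad\|\nabla\Gamma^i_s\|_{\op}\le\theta_i .
\end{equation}

\emph{Step 1: the transport fields.} We have $\|\dot G^i_s\|\le1/\lambda_i$ and $\|\nabla G^i_s\|_\op\le1$. Hence $\|v^i_s\|\le\sum_j1/\lambda_j\le1/(3\lambda)$, and likewise for $v'$. At a common argument $c$,
\[
v'^i_s-v^i_s=\dot\Gamma^i_s+(\nabla\Gamma^i_s)\,v^{i-1}_s+(\nabla G'^i_s)\,(v'^{i-1}_s-v^{i-1}_s).
\]
Suppose that $t-1$ and $t$ are both inside the window, or both outside it. Then, during round $t$, $\dot\Gamma^i_s$ is zero or of the form $\pm\partial_f\partial_gG^i_D$. By \eqref{eq:second} and \eqref{eq:gamma},
\[
\|v'^i_s-v^i_s\|\le\sum_j\theta_j\Big(\frac1{\lambda_j}+\frac1{3\lambda}\Big)\le\frac{2\theta}\lambda .
\]
There are at most two other rounds, and in them $\|v'^i_s-v^i_s\|\le1/\lambda$. So along every path,
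\begin{equation}\label{eq:step1}
\int_0^T\|v'_s-v_s\|^2ds\le\frac{k(4T\theta^2+2)}{\lambda^2}\le\frac{4kT\bar\theta^2}{\lambda^2}.
\end{equation}

\emph{Step 2: the potentials.} Fix $s$, and write $c=X_s$ and $\xi_i=(c_i-G^i_s(c_{i-1}))/\sigma_i$. Differentiating gives
\[
\nabla_{c_i}(U'_s-U_s)=-\frac{\Gamma^i_s(c_{i-1})}{\sigma_i^2}
+\frac{\nabla G'^{i+1}_s(c_i)^\top\Gamma^{i+1}_s(c_i)}{\sigma_{i+1}^2}
-\frac{\nabla\Gamma^{i+1}_s(c_i)^\top\xi_{i+1}}{\sigma_{i+1}},
\]
where the last two terms are absent for $i=k$. By \eqref{eq:gamma}, the first two terms have norm at most $d/\lambda$ each. The third is $(d/\lambda)J\xi_{i+1}$ for a matrix $J=J(c_i)$ with $\|J\|_F\le1$. Put $Y_{s,i}=\|J\xi_{i+1}\|^2$, and $Y_{s,k}=0$.

By Lemma~\ref{lem:track}, $\xi_{i+1}$ is a standard Gaussian independent of $c_i$. Given $c_i$, the variable $Y_{s,i}$ is thus a weighted sum of squared standard Gaussians, with nonnegative weights of total at most one. By convexity, $\E e^{Y_{s,i}/4}\le\sqrt2$. Let $Y$ be the average of $Y_{s,i}$ over $s\in[0,T]$ and $i\in[k]$. Convexity again gives $\E e^{Y/4}\le\sqrt2$, so $Y\le4\ln(3/\delta)$ except with probability $\delta/2$. Moreover,
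\begin{equation}\label{eq:step2}
\int_0^T\|\nabla U'_s-\nabla U_s\|^2ds\le\frac{kTd^2}{\lambda^2}(8+2Y).
\end{equation}

\emph{Step 3: the privacy loss.} The log likelihood ratio of $X_0$ is $N_0+V_0/2$, where
\[
N_0=-\sum_i\frac{\langle\xi_i,\Gamma^i_0(c_{i-1})\rangle}{\sigma_i},\qquad
V_0=\sum_i\frac{\|\Gamma^i_0(c_{i-1})\|^2}{\sigma_i^2}\le\frac d{\lambda^2}.
\]
Add the terms of Fact~\ref{fact:sde}(2), and write the total as $N+V/2$. The increments of $N_0$ are conditionally Gaussian, and the stochastic exponential of a continuous local martingale is a supermartingale. Hence $\E\exp(zN-z^2V/2)\le1$ for every real $z$. By \eqref{eq:step1}, \eqref{eq:step2} and $\tau=\bar\theta/d$,
\[
V\le V_0+\frac1\tau\int_0^T\|v'_s-v_s\|^2ds+\tau\int_0^T\|\nabla U'_s-\nabla U_s\|^2ds
\le(13+2Y)\frac{kdT\bar\theta}{\lambda^2}.
\]
By \eqref{eq:param}, except with probability $\delta/2$ we have $V\le42k\eps_0^2\ln(3/\delta)\le\nu$, where $\nu=\eps^2/(8\ln(2/\delta))$. Markov's inequality with $z=\eps/(2\nu)$ gives
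\[
\Pr[N>\eps/2\text{ and }V\le\nu]\le e^{-\eps^2/(8\nu)}=\delta/2 .
\]
As $\nu\le\eps$, the log likelihood ratio exceeds $\eps$ with probability at most $\delta$. This implies $(\eps,\delta)$-privacy.
\end{proof}

\begin{remark}[The internal state]
Between rounds the algorithm needs only the surviving data and $X_t\sim\mu_{D_t}$. So the distribution of its memory is also independent of the deleted records.
\end{remark}

\begin{remark}[Privacy alone]\label{rem:baseline}
Following \cite{KNJ17}, draw a fresh sample from $\mu_{D_t}$ once every $\lceil\lambda\rceil$ rounds and repeat its model in between. An update changes the excess loss of a fixed model by at most $2$, so the error is $O(k\lambda)$. Step~3 applies with $V\le(1+T/\lambda)d/\lambda^2$. Retuning $\lambda$ gives a private algorithm, which is not retroactive, with error $\widetilde O(E_0)$, where
\[
E_0=(dT/\eps^2)^{1/3}+\sqrt d/\eps .
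\]
\end{remark}

\section{High dimensions: bagging with oblivious noise}\label{sec:high}

The last term in Theorem~\ref{thm:upper} pays for the two rounds in which the protected point enters and leaves. Tree noise \cite{DNPR10} hides such jumps more cheaply than a diffusion does. Here we use it with a single proximal step.

\begin{theorem}\label{thm:high}
There is an $(\eps,\delta)$-private retroactive algorithm with error $\widetilde O(\sqrt{nE_0})$.
\end{theorem}

\paragraph{The construction.} Use the map of Section~\ref{sec:prox} with $\lambda=\sqrt{nE_0}$, $\sigma=0$ and $p=\min\{1,n/\lambda^2\}$. Take the tree of dyadic intervals over $\{0,\dots,T\}$, which has $\ell=O(\log(2T))$ levels. Draw an independent $N_I\sim\mathcal N(0,\zeta^2I_d)$ for each interval $I$, with $\zeta$ chosen below, and release
\[
a_t=\Pi\Big(G_{D_t}(0)+\sum_{I\ni t}N_I\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:high}]
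\emph{Retroactivity.} Each answer is a function of the current data and of noise that is independent of the input.

\emph{Privacy.} For neighboring sequences let $\Gamma_t=G_{D'_t}(0)-G_{D_t}(0)$. By Lemma~\ref{lem:stab} and the window property,
\[
\|\Gamma_t\|\le1/\lambda,\qquad \sum_{t=1}^T\|\Gamma_t-\Gamma_{t-1}\|\le(2+2pT)/\lambda.
\]
Let $z_I=\Gamma_{\min I}-\Gamma_{\min\mathrm{parent}(I)}$, and $z_I=\Gamma_0$ at the root. Then $\sum_{I\ni t}z_I=\Gamma_t$, so shifting each $N_I$ by $z_I$ turns one transcript into the other. On each level below the root, the nonzero $z_I$ are increments of $\Gamma$ over disjoint intervals, and each has norm at most $2/\lambda$. Hence $\sum_I\|z_I\|^2\le4\ell(1+pT)/\lambda^2$. By the analysis of the Gaussian mechanism, $\zeta=\widetilde O(\sqrt{1+pT}/(\eps\lambda))$ suffices.

\emph{Utility.} By Lemma~\ref{lem:acc}, the error is at most
\[
\frac32\lambda+n\zeta\sqrt{\ell d}=\widetilde O\Big(\lambda+\frac{n\sqrt d}{\eps\lambda}+\frac{n^{3/2}\sqrt{dT}}{\eps\lambda^2}\Big)=\widetilde O(\lambda).\qedhere
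\]
\end{proof}

\section{The price of retroactivity for convex losses}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\kappa=\lceil\log_2(nT)\rceil+1$. Assume $d\ge2\kappa^2$, $\min\{n,T^{1/3}\}\ge6000\kappa^4$ and $\delta\le1/n$. Every $(\eps,\delta)$-private and $\frac1{20}$-marginally retroactive algorithm has error
\begin{equation}\label{eq:rate}
\widetilde\Omega\bigg(\min\Big\{n,\ \sqrt d\Big(\frac T{\eps^2}\Big)^{1/3},\ \Big(\frac{ndT}{\eps^2}\Big)^{1/4}\Big\}\bigg).
\end{equation}
Under the same assumptions, every $(\eps,\delta)$-private algorithm has error $\widetilde\Omega(\min\{n,(dT/\eps^2)^{1/3}\})$.
\end{theorem}

\paragraph{Intuition.} The data contain $K$ groups of $m$ sensitive points. Other points select a query for each group, and a good model answers most of these $K$ queries. We change the query of one target group about $T/m$ times, which is more than privacy allows the algorithm to answer.

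If each group had its own selector, fresh stamps or a depleted supply of points would identify the target. We therefore let the groups share a layered array of random pointers. A group finds its query by following a path through the array. Deleting a pointer on the target's path uncovers a new random pointer, and also erases the link between the target and the cells visited through the old one.

\subsection{The hard instance}

Fix integers $h,m,r\ge1$, and set
\[
K=2^{h-1},\quad b=\lceil\log_2\max\{K,T+1\}\rceil,\quad H=100h,\quad M=20h^2m,\quad \gamma=\frac1{3hb\sqrt K}.
\]

\begin{proposition}\label{prop:lower}
Suppose that $\delta\le1/n$ and
\begin{equation}\label{eq:cond}
K(hb+r)\le d,\qquad 6000h^4Km\le n,\qquad \frac{rT}{6000h^4m}>1152\,\eps^2m^2 .
\end{equation}
Then no $(\eps,\delta)$-private and $\frac1{20}$-marginally retroactive algorithm has error $\gamma mK/20$. For $h=1$ this holds without the retroactivity assumption.
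\end{proposition}

\paragraph{Configurations.} A \emph{label} is a string $v\in\{0,1\}^b$. Its first $h-1$ bits specify an index $\nxt(v)\in[K]$. A \emph{cell} is a pair $c=(i,j)\in[h]\times[K]$, and $i$ is its \emph{layer}. A \emph{configuration} $\omega$ gives each cell an infinite sequence of labels $\omega_c(1),\omega_c(2),\dots$ and an integer \emph{height} $n_c\le2H$. The \emph{top} of $c$ is $\omega_c(1)$. To \emph{pop} $c$ is to discard its top and decrease its height by one. Nonpositive heights are allowed.

The \emph{path} of group $a\in[K]$ starts at $(1,a)$. From a cell in layer $i<h$ with top $v$, it continues to $(i+1,\nxt(v))$. The top of its last cell is the \emph{query} $q_a$. A configuration is \emph{good} if all heights are positive and every cell lies on at most $20h^2$ paths.

\paragraph{The losses.} There are variables $z_c\in[0,1]^b$ for every cell and $y_a\in[-1,1]^r$ for every group. By \eqref{eq:cond}, the vectors $w=(z/\sqrt{2hKb},\,y/\sqrt{2Kr})$, padded with zeros, form a box $\W\subseteq\Ball$.

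We define the losses on $\W$ and extend them by $\tilde f(w)=\min_{u\in\W}\{f(u)+\|w-u\|\}$. If $f$ is convex and $1$-Lipschitz, then so is $\tilde f$. It agrees with $f$ on $\W$, and does not increase when its argument is projected onto $\W$. We may thus assume that all answers lie in $\W$.

For a label $v$, the function $\|z_c-v\|_1$ is \emph{affine} on $\W$. For $x\in[-1,1]^r$, let $\dis(y,x)=\frac12(1-\langle y,x\rangle/r)\in[0,1]$. There are two kinds of points.
\begin{itemize}
\item \emph{Probes.} Member $j\in[m]$ of group $a$ has a table $x_{a,j}:\{0,1\}^b\to\{-1,1\}^r$ and the loss
\[
\gamma\max_{v_1,\dots,v_h}\Big\{\dis\big(y_a,x_{a,j}(v_h)\big)-\sum_{i=1}^h\|z_{c_i}-v_i\|_1\Big\},
\]
where the $v_i$ range over labels, $c_1=(1,a)$, and $c_{i+1}=(i+1,\nxt(v_i))$.
\item \emph{Stack points.} For each cell $c$ and each $1\le j\le n_c$, there are $M$ copies of
\[
\gamma\big(\|z_c-\omega_c(j)\|_1-\|z_c-\omega_c(j+1)\|_1\big),
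\]
with the second term omitted when $j=n_c$. Their \emph{position} is $n_c-j+1$.
\end{itemize}
Every loss is a maximum of affine functions, so it is convex. The gradients with respect to $w$ have norm at most $\gamma(hb\sqrt{2K}+\sqrt{K/2})\le1$ for probes, and at most $2\gamma b\sqrt{2hK}\le1$ for stack points.

If $n_c\ge1$, the stack points of $c$ sum to $\gamma M\|z_c-\omega_c(1)\|_1$. Popping $c$ deletes the $M$ copies with $j=1$, if they exist, and leaves the other points and their positions unchanged. There are at most $Km+2hKHM\le6000h^4Km\le n$ points.

Let $\bar x_a=\frac1m\sum_jx_{a,j}$. We measure the failure of a model on group $a$ by
\[
\rho_a=\frac1{2r}\Big(\|\bar x_a(q_a)\|_1-\langle y_a,\bar x_a(q_a)\rangle\Big)\in[0,1].
\]

\begin{lemma}\label{lem:decode}
If the configuration is good, every $w\in\W$ has excess loss at least $\gamma m\sum_a\rho_a$.
\end{lemma}

\begin{proof}
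In each probe, choose $v_1,\dots,v_h$ to be the tops along the path of its group. A term $\gamma\|z_c-\omega_c(1)\|_1$ is then subtracted at most $20h^2m=M$ times, and the stack of $c$ adds it $M$ times. So the total loss is at least $\gamma m\sum_a\dis(y_a,\bar x_a(q_a))$.

Equality holds when each $z_c$ equals the top of $c$. Indeed, any other choice of labels in a probe pays at least $1$ at its first deviation from the path, so its value is nonpositive. Minimizing over $y$ gives the claim.
\end{proof}

\paragraph{The input sequence.} Draw a \emph{target} $a^*$ uniformly from $[K]$. For every $a$ and $v$, draw a bias $\pi_a(v)$ uniformly from $[-1,1]^r$. Given the biases, all table entries are independent, and $x_{a,j}(v)$ has mean $\pi_a(v)$. The probes are added in round $0$ and are never deleted.

The sequence consists of epochs. Each starts with a fresh configuration, whose labels are uniform, whose heights are uniform in $\{H+1,\dots,2H\}$, and in which all these choices are independent. It then runs $\mathsf{Visit}(1,a^*)$, up to the last checkpoint of that call.
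\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
$\mathsf{Visit}(i,j)$. Do the following twice.
\begin{enumerate}
\item If $i<h$, call $\mathsf{Visit}(i+1,\nxt(v))$, where $v$ is the top of $(i,j)$. If $i=h$, declare the current round a \emph{checkpoint}.
\item Pop $(i,j)$.
\end{enumerate}
\end{minipage}}
\end{center}
Every pop takes exactly $M$ rounds, which are empty if there is nothing to delete. The first configuration is added in round $0$. Between epochs we use $2hKHM$ rounds to delete the remaining stack points, and $2hKHM$ rounds to add the new ones. Each cell, position and copy has a fixed slot among the latter rounds, and unused slots are empty. The sequence is cut off after round $T$.

The checkpoints occur at fixed rounds. At a given checkpoint, the \emph{stamped} data are a function of the tables and the current configuration. An epoch has $2^h$ checkpoints, with at most $h$ pops between consecutive ones, and a change of epoch takes $2^h\cdot2hHM$ rounds. So checkpoint number $u$ occurs by round $3(u-1)hHM$, and the number $Q$ of checkpoints satisfies
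\begin{equation}\label{eq:Q}
\frac T{6000h^4m}\le Q\le T+1\le2^b .
\end{equation}

\subsection{The surviving data hide the target}

\begin{lemma}\label{lem:hide}
Let $\omega$ be the configuration at a fixed checkpoint. There is a random configuration $\omega^\circ$, independent of $a^*$ and good with probability at least $0.99$, such that $(\omega,a^*)$ and $(\omega^\circ,a^*)$ are within total variation distance $0.01$. Both pairs are independent of the tables.
\end{lemma}

\begin{proof}
Consider the recursion tree of the current epoch. The checkpoint determines which calls have finished, which $h$ calls are active, and whether each active call has popped zero times or once. Each finished call has popped twice.

\emph{Independence.} Condition on $a^*$ and on all initial labels in layers $1,\dots,i-1$. This determines the cell of every call made so far in layer $i$. It therefore determines which entries of the sequences in layer $i$ have been popped, and by which calls. So the popped labels of this layer, indexed by call and by order within the call, together with all its remaining labels, are independent and uniform under every such conditioning. By induction on $i$, the popped and remaining labels of all layers are jointly independent, uniform, and independent of $a^*$.

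Let $C_c$ count the finished calls at cell $c$. In layer $1$ there are none. In a later layer, the cell of a finished call is specified by a label that its parent has already popped, and different calls use different popped entries. Hence the counts $(C_c)$ and the remaining labels are jointly independent of $a^*$. Each $C_c$ is binomial, with at most $K$ trials and success probability $1/K$.

Let $n^0_c$ be the initial heights. They are independent of all labels and of $a^*$, and $\mathsf{Visit}$ never consults them. Define $\omega^\circ$ to have the labels of $\omega$ and the heights $n^0_c-2C_c$. It is independent of $a^*$. Given $a^*$ and all initial labels, the heights of $\omega$ are those of $\omega^\circ$, decreased by one on a fixed set of at most $h$ cells. Shifting a uniform variable on $H$ consecutive integers by one changes its distribution by $1/H$. So the total variation distance is at most $h/H=0.01$. The tables play no role in either configuration.

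\emph{Goodness.} A nonpositive height in $\omega^\circ$ requires $C_c>50h$. Since $\E e^{C_c}\le e^{e-1}$, this has probability at most $e^{2-50h}$.

Next, fix a cell in layer $i$. Let $W_j$ count the cells in layer $i-j$ from which the tops lead to it. Then $W_0=1$, and given $W_j$, the variable $W_{j+1}$ is $\mathrm{Bin}(K,W_j/K)$. For $q\ge2$ we have $e^{1/q}-1\le1/(q-1)$, and so
\[
\E e^{W_{j+1}/q}\le\E e^{W_j/(q-1)}.
\]
Iterating gives $\E e^{W_{i-1}/h}\le e$. The cell lies on $W_{i-1}$ paths, and this exceeds $20h^2$ with probability at most $e^{1-20h}$. A union bound over the $hK\le e^{2h}$ cells completes the proof.
\end{proof}

\begin{lemma}\label{lem:target}
Suppose that an algorithm has error $\gamma mK/20$, and either it is $\frac1{20}$-marginally retroactive or $h=1$. Then $\E[\rho_{a^*}]\le1/8$ at every checkpoint.
\end{lemma}

\begin{proof}
If $h=1$, there is one group and the configuration is always good, so Lemma~\ref{lem:decode} applies directly.

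Otherwise, fix a checkpoint at round $t$. Given tables $x$ and any configuration $\omega$, consider the sequence that adds just the corresponding stamped points, in their slots, and makes no other update. Let $\varphi_a(\omega,x)$ be the expectation of $\rho_a$ for the answer at round $t$ on this sequence. If $\omega$ is good, Lemma~\ref{lem:decode} gives $\frac1K\sum_a\varphi_a(\omega,x)\le1/20$.

We now use the amnesia argument of \cite{KKMNS26}. Dropping all updates after round $t$ from the actual sequence does not affect $a_t$. The truncated sequence unites at $t$ with the sequence just described. Marginal retroactivity and Lemma~\ref{lem:hide} therefore give
\[
\E[\rho_{a^*}]\le\E[\varphi_{a^*}(\omega,x)]+0.05\le\E[\varphi_{a^*}(\omega^\circ,x)]+0.06 .
\]
Since $a^*$ is uniform and independent of $(\omega^\circ,x)$, the last expectation is at most $0.05+0.01$. The total is at most $0.12$.
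\end{proof}

\subsection{Tracing the target group}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose such an algorithm exists. Let $q^1,\dots,q^Q$ be the target's queries at the checkpoints, and $y^1,\dots,y^Q$ the corresponding blocks $y_{a^*}$ of the answers. The queries are independent and uniform. Indeed, each checkpoint reads a new entry of layer $h$, whose location is determined by $a^*$ and the earlier layers. Drop the index $a^*$ from the tables and biases, and define
\[
Z_j=\sum_{u=1}^Q\big\langle y^u,\ x_j(q^u)-\pi(q^u)\big\rangle,\qquad j\in[m].
\]

\emph{Accuracy makes the scores large.} By Jensen's inequality, $\E\|\bar x(q^u)\|_1\ge\E\|\pi(q^u)\|_1=r/2$. Lemma~\ref{lem:target} then gives $\E\langle y^u,\bar x(q^u)\rangle\ge r/4$. Given the tables, the biases are independent of the target, the queries and the answers. By Laplace's rule of succession, the conditional mean of $\pi(v)$ is $\frac m{m+2}\bar x(v)$. Hence
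\begin{equation}\label{eq:large}
\sum_{j=1}^m\E Z_j=\frac{2m}{m+2}\sum_{u=1}^Q\E\langle y^u,\bar x(q^u)\rangle\ge\frac{Qr}6 .
\end{equation}

\emph{Privacy makes them small.} Define $Z'_j$ like $Z_j$, using the answers on the neighboring sequence that omits probe $j$ of the target. Condition on the biases, the target, the queries and these answers. The entries of $x_j$ are still independent with means $\pi$. So $\E Z'_j=0$, and by \eqref{eq:Q},
\[
\E[(Z'_j)^2]\le r\,\E\big|\{(u,u'):q^u=q^{u'}\}\big|\le r(Q+Q^2/2^b)\le2Qr .
\]
Both scores have absolute value at most $2Qr$. For each fixing of the randomness of the instance, apply privacy to the tail events of their positive and negative parts, and integrate. This gives
\[
\E Z_j\le\E Z'_j+(e^\eps-1)\E|Z'_j|+4\delta Qr\le2\eps\sqrt{2Qr}+4\delta Qr .
\]
Since $\delta\le1/n\le1/(48m)$, comparison with \eqref{eq:large} yields $Qr/12\le2\eps m\sqrt{2Qr}$. That is, $Qr\le1152\,\eps^2m^2$, which contradicts \eqref{eq:cond} and \eqref{eq:Q}.
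\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A=(dT/\eps^2)^{1/3}$. If $n<A$, or if the algorithm is only assumed to be private, take $K=1$. Otherwise let $K$ be the largest power of two that is at most $\min\{d/(2\kappa^2),(n/A)^{3/2}\}$. Put
\[
m_0=\min\{n/K,\ AK^{-1/3}\},\qquad m=\lfloor m_0/(6000\kappa^4)\rfloor,\qquad r=\lfloor d/(2K)\rfloor .
\]
If $n<A$, then $m_0=n$. Otherwise $K\le(n/A)^{3/2}$ and $K\le d$, so $m_0=AK^{-1/3}\ge T^{1/3}$. In both cases $m\ge1$ and $K\le n$, and hence $h,b\le\kappa$. The first two conditions in \eqref{eq:cond} follow. For the third, use $r\ge d/(4K)$ and $dT/K\ge\eps^2m_0^3$ to get
\[
\frac{rT}{6000h^4m}\ge\frac{\eps^2(6000\kappa^4m)^3}{4\cdot6000\kappa^4m}>1152\,\eps^2m^2 .
\]
By Proposition~\ref{prop:lower}, the error is $\widetilde\Omega(m_0\sqrt K)$. For $K=1$ this is $\widetilde\Omega(\min\{n,A\})$. For a marginally retroactive algorithm and $n\ge A$, it is
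\[
\widetilde\Omega(AK^{1/6})=\widetilde\Omega\big(\min\{Ad^{1/6},\ A^{3/4}n^{1/4}\}\big),
\]
which gives \eqref{eq:rate}.
\end{proof}

\begin{corollary}[The optimal rate]\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, suppose that $\eps=\Omega(T^{-1/4})$ and $d=O(\eps^2n)$. Then the optimal error of $(\eps,\delta)$-private retroactive algorithms is the minimum in \eqref{eq:rate}, up to polylogarithmic factors. The same holds for $\eta$-marginally retroactive algorithms, for every $\eta\le1/20$.
\end{corollary}

\begin{proof}
The two conditions bound the last term of Theorem~\ref{thm:upper} by a constant times each of the other two. Always answering $0$ has error at most $2n$. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\begin{remark}[The remaining gap]
Suppose privacy is required only for initial points that are never deleted. Then Step~1 in the proof of Theorem~\ref{thm:upper} has no exceptional rounds. We may take $\bar\theta=\theta$, and the term $\sqrt d\,T^{1/4}/\eps$ becomes $\sqrt d/\eps$. The lower bound traces only such points. For this weaker notion, \eqref{eq:rate} is therefore tight under the assumptions of Theorem~\ref{thm:lower} whenever $T\ge\sqrt d/\eps$, with no upper limit on $d$. We leave open whether protecting the inserted and deleted points as well costs more outside the range of Corollary~\ref{cor:tight}.
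\end{remark}

\end{document}
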